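# Optimal Rates for Risk-Averse Fine-Tuning of Losses with a Lipschitz Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of loss-guided Conditional Value-at-Risk (CVaR) training by Kim et al. (2025) uses two regularity constants. The gradient of each loss is $L_1$-Lipschitz, and the *norm* of the gradient is $L_2$-Lipschitz. The second condition keeps importance weights from going stale, but it appears to say nothing about gradient directions. We determine what it is worth on its own. For a single convex loss it can replace smoothness: Nesterov's method keeps its $K^{-2}$ rate even when $L_1=\infty$. For the CVaR or the mean of several losses it cannot. On a ball of radius $R$, with optimal risk at most $\bar F$, the dimension-free minimax excess risk after $K$ rounds of gradient evaluation is

$$\Theta\left(\min\left\{\frac{L_1R^2}{K^2},\ \frac{L_2R^2}{K^{5/3}}+\frac{\bar F^{1/4}(L_2R^2)^{3/4}}{K^{5/4}}\right\}\right)$$

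at every confidence level. The lower bound uses only two losses and holds for randomized algorithms with any sampling scheme. The upper bound rests on a sharp second-difference inequality and can be attained with importance samples.

## 1 Introduction

Risk-averse training spends most of its effort on rare inputs with large loss. Kim et al. (2025) obtain such inputs from a generative model guided by the loss of a pretrained model $\theta_0$, and keep this sampling distribution fixed during fine-tuning. For a fixed distribution to remain useful, the size of each gradient must change slowly with the parameters. Their analysis therefore assumes, in addition to $L_1$-smoothness, that

$$\big|\,\|\nabla\ell(\theta;\mathbf x)\|-\|\nabla\ell(\theta';\mathbf x)\|\,\big|\le L_2\|\theta-\theta'\|. \tag{1}$$

As they note, smoothness implies (1) with $L_2=L_1$. The converse holds in one dimension. In two dimensions it fails, since the convex function $(\xi,y)\mapsto \xi+|y|^{3/2}$ satisfies (1) and is not smooth. This raises a question: *Can control of gradient norms take the place of smoothness in fast risk minimization?*

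The answer depends on whether there is one loss or more than one. A large gradient in one direction can conceal rough behavior in the others. When two such large components cancel, the roughness is exposed. Our contributions measure this effect.

**Geometry.** Condition (1) implies a descent lemma, even without convexity. For convex functions it also implies a sharp bound on second differences, which makes the gradient locally $1/2$-Hölder (Theorem 1).

**Acceleration for One Loss.** Nesterov's method with step size $1/(2L_2)$ converges at the optimal rate $L_2R^2/K^2$ (Theorem 2).

**Minimax Rate for CVaR.** We prove upper and lower bounds that match up to absolute constants in $L_1,L_2,\bar F,R$ and $K$ (Theorems 3 and 4). Table 1 lists the exponents.

Table 1: Optimal dependence on the number of rounds $K$.

| Objective | Lipschitz gradient (classical) | Lipschitz gradient norm (this work) |
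|---|---|---|
| One loss, unconstrained | $K^{-2}$ | $K^{-2}$ |
| CVaR or mean, zero optimal risk | $K^{-2}$ | $K^{-5/3}$ |
| CVaR or mean, positive optimal risk | $K^{-2}$ | $K^{-5/4}$ |

## 2 Related Work

**Risk-Averse Optimization.** Kim et al. (2025) analyze single-sample subgradient steps on the objective of Rockafellar and Uryasev (2000). With full gradient information and smooth losses, accelerated rates are known for maxima of losses (Nesterov, 2004) and for more general risk measures (Lan and Zhang, 2023). Our algorithm is of this type, in the form given by Tseng (2008). What is new is the inequality that drives it and the resulting choice of parameters.

**Relaxations of Smoothness.** A function that satisfies (1) and has a minimizer grows at most quadratically away from its minimizers. For convex functions with only this growth property, Goujaud et al. (2022) show that the optimal rate is $1/K$. Zhang and Yin (2013) accelerate when the gradient is Lipschitz along gradient steps, a condition that $\xi+|y|^{3/2}$ violates. The exponent $5/4$ is the classical one for $1/2$-Hölder gradients, which can be treated as smooth up to an additive error (Devolder et al., 2014; Nesterov, 2015). We use a multiplicative error instead. Recent conditions that let regularity constants grow with the function value (Kovalev, 2026; Lobanov, 2026) constrain the gradient vector, whereas (1) constrains only its length.

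**Eikonal Equations.** Condition (1) says that the loss solves an eikonal equation with a Lipschitz right-hand side. For a constant right-hand side, differentiable solutions have locally Lipschitz gradients (Caffarelli and Crandall, 2010; Nikolov and Thomas, 2024). For Lipschitz data, semiconcavity with a fractional modulus is classical (Sinestrari, 1995; Cannarsa and Sinestrari, 2004). We borrow the method of perturbing an optimal path from this theory, and we do not claim the qualitative Hölder regularity as new.

**Scope of the Present Work.** To our knowledge, the complexity of optimization under (1) has not been studied. Our lower bound uses the chain of Nemirovski (1994), a smoothing in the spirit of Guzmán and Nemirovski (2015), and the random rotation argument of Woodworth and Srebro (2016). Its new ingredient is a lifting that hides the roughness of the chain behind one extra coordinate, at all loss levels simultaneously.

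## 3 Preliminaries and Problem Formulation

### 3.1 Functions with a Lipschitz Gradient Norm

Norms are Euclidean unless indicated, and $L$-smooth means having an $L$-Lipschitz gradient. For a continuously differentiable $f:\mathbb R^d\to\mathbb R$, write $s(\theta)=\|\nabla f(\theta)\|$. Let $\mathcal S(L)$ be the class of such functions for which $s$ is $L$-Lipschitz. Integrating along a segment gives, for $f\in\mathcal S(L)$,

$$|f(\theta+h)-f(\theta)|\le s(\theta)\|h\|+\tfrac L2\|h\|^2. \tag{2}$$

### 3.2 Risk-Averse Fine-Tuning

Let $\mathbf X\sim p$ and $\beta\in[0,1)$. Define

$$\mathrm{CVaR}_\beta(Y)=\inf_{\alpha\in\mathbb R}\Big\{\alpha+\frac{\mathbb E(Y-\alpha)^+}{1-\beta}\Big\},\qquad F(\theta)=\mathrm{CVaR}_\beta\big(\ell(\theta;\mathbf X)\big).$$

CVaR is monotone, convex and positively homogeneous, and it commutes with adding constants. It is at least the mean, with equality at $\beta=0$. Let $\Theta$ be the closed ball of radius $R$ around $\theta_0$, and let $\theta^*$ minimize $F$ over $\Theta$, with value $F^*$.

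**Assumption 1.** Each $\ell(\cdot;\mathbf x)$ is convex, nonnegative, $L_1$-smooth and in $\mathcal S(L_2)$, where $0<L_2<\infty$ and $L_2\le L_1\le\infty$. Moreover, $\mathbb E\,\ell(\theta_0;\mathbf X)<\infty$ and $F^*\le\bar F$.

The value $L_1=\infty$ means that smoothness is not assumed. The pretrained risk $F(\theta_0)$ is always a valid choice of $\bar F$.

In one *round*, an algorithm selects a parameter $z$ and may inspect $\ell(z;\mathbf x)$ and $\nabla\ell(z;\mathbf x)$ for any number of inputs $\mathbf x$. The distribution $p$ is known. A minibatch of any size, drawn from any importance distribution, thus costs one round.

## 4 Accelerated Risk-Averse Training without Smoothness

For $z\in\Theta$, define the linearized loss and its risk by

$$\ell_z(\theta;\mathbf x)=\ell(z;\mathbf x)+\langle\nabla\ell(z;\mathbf x),\theta-z\rangle,\qquad m_z(\theta)=\mathrm{CVaR}_\beta\big(\ell_z(\theta;\mathbf X)\big).$$

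The model $m_z$ is convex, lies below $F$, and is available after one round.

**Key Idea.** Condition (1) is not preserved by averaging. We extract from it an inequality that is linear in the loss and therefore passes to the risk:

$$(1-\eta)F(\theta)\le m_z(\theta)+\tfrac\Lambda2\|\theta-z\|^2. \tag{3}$$

It holds with $\Lambda=8L_2\eta^{-1/3}$ for every $\eta\in(0,1]$. Over $K$ rounds, an accelerated method tolerates a relative error $\eta$ of order $1/K$. This produces an effective smoothness of order $L_2K^{1/3}$ when the optimal risk is zero.

### 4.1 Algorithm

Set

$$\Gamma=\Big(\frac{K^3\bar F}{L_2R^2}\Big)^{1/4},\qquad L_{\rm eff}=\min\big\{L_1,\ L_2(K^{1/3}+\Gamma)\big\}. \tag{4}$$

The rate in the abstract equals $L_{\rm eff}R^2/K^2$.

**Algorithm 1** Accelerated CVaR Fine-Tuning

**Input:** Pretrained model $\theta_0$, number of rounds $K$, constants $L_1,L_2,\bar F,R$

**Output:** Fine-tuned model $\theta_K$

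1. If $L_{\rm eff}=L_1$, set $\eta=0$ and $\Lambda=L_1$. Otherwise set $\eta=1/\max\{2K,\Gamma^3\}$ and $\Lambda=8L_2\eta^{-1/3}$.
2. Set $v_0=\theta_0$. For $k=1,\dots,K$:
   - $z_k=\theta_{k-1}+\frac2{k+1}(v_{k-1}-\theta_{k-1})$.
   - Form $\hat m_k$, which is either $m_{z_k}$ or a continuous convex estimate of it.
   - $v_k=\arg\min_{v\in\Theta}\{k\,\hat m_k(v)+\Lambda\|v-v_{k-1}\|^2\}$.
   - $\theta_k=\theta_{k-1}+\frac2{k+1}(v_k-\theta_{k-1})$.

**Importance-Sampled Models.** Suppose that $\ell\le M$ on $\Theta$, and put $J=M+2R\sqrt{2L_2M}$. Let $q$ be a sampling distribution with known likelihood ratio $w=\mathrm dp/\mathrm dq$, such as a loss-guided distribution of Kim et al. (2025). With fresh independent samples $\mathbf x_1,\dots,\mathbf x_B\sim q$ in each round, we may use

$$\hat m_k(v)=\min_{|\alpha|\le J}\Big\{\alpha+\frac1{(1-\beta)B}\sum_{i=1}^Bw(\mathbf x_i)\big(\ell_{z_k}(v;\mathbf x_i)-\alpha\big)^+\Big\}. \tag{5}$$

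### 4.2 Theoretical Analysis

We begin with a single function. All proofs are in Appendix A. Define

$$\Psi(g,r)=\int_0^r\sqrt{(g+Lb)^2-g^2}\,\mathrm db .$$

**Theorem 1 (Geometry).** *Let $f\in\mathcal S(L)$, $\theta\in\mathbb R^d$ and $g=\|\nabla f(\theta)\|$.*

*(a) If $f\ge0$, then $g^2\le2Lf(\theta)$.*

*(b) $f\big(\theta-\frac1{2L}\nabla f(\theta)\big)\le f(\theta)-\frac{g^2}{4L}$.*

*(c) If $f$ is convex and $r=\|h\|$, then*

$$f(\theta+h)+f(\theta-h)-2f(\theta)\le2\Psi(g,r), \tag{6}$$

*and $\|\nabla f(\theta+h)-\nabla f(\theta)\|\le8\sqrt{Lr(g+Lr)}$.*

*(d) If $f$ is convex and nonnegative, then for all $z$ and all $\eta\in(0,1]$,*

$$(1-\eta)f(\theta)\le f(z)+\langle\nabla f(z),\theta-z\rangle+4L\eta^{-1/3}\|\theta-z\|^2 .$$

**Remark 1 (Removing Smoothness from the Loss-Guided Bound).** The proof of Theorem 1 of Kim et al. (2025) uses $L_1$ only through their inequality (27), which states $\|\nabla\ell\|^2\le2L_1\ell$. By (a), their theorem holds with no smoothness assumption and with $L_2$ in place of $L_1$ in the noise term.

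Unconstrained acceleration needs only convexity and a descent guarantee (Nesterov, 1983; Allen-Zhu and Orecchia, 2017). Part (b) therefore gives the following result.

**Theorem 2 (One Loss).** *Let $f\in\mathcal S(L)$ be convex, with a global minimizer within distance $R$ of $\theta_0$. Nesterov's method with step size $1/(2L)$ stays within distance $2R$ of $\theta_0$ and satisfies*

$$f(\theta_K)-\min f\le\frac{4LR^2}{(K+1)^2}.$$

This order is optimal because $\mathcal S(L)$ contains all $L$-smooth functions (Nesterov, 2004). We next turn to the risk.

**Theorem 3 (Convergence Rate).** *Under Assumption 1, Algorithm 1 with exact models satisfies*

$$F(\theta_K)-F^*\le\frac{41L_{\rm eff}R^2}{K^2}.$$

*With the sampled models (5), the same bound holds in expectation after adding $\frac{48J}{1-\beta}\sqrt{\mathbb E_q[w^2]/B}$.*

**Theorem 4 (Matching Lower Bound).** *Fix $K\ge1$, $\beta\in[0,1)$, $L_2\le L_1\le\infty$, $\bar F\ge0$ and $\bar R\ge R$. There is a dimension $d=O\big(K^3(\bar R/R)^2\log(2K)\big)$ with the following property. Consider any randomized $K$-round algorithm whose queries and output $\hat\theta$ lie within distance $\bar R$ of $\theta_0$. There is an instance of Assumption 1, with $p$ uniform on two points, on which*

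$$F(\hat\theta)-F^*\ge\frac{L_{\rm eff}R^2}{1024K^2}$$

*with probability at least $9/10$.*

**Remark 2 (The Value of Each Constant).** When $L_1=\infty$, reaching excess risk $\varepsilon\ll L_2R^2$ takes

$$\Theta\Big(\big(L_2R^2/\varepsilon\big)^{3/5}\big(1+\bar F/\varepsilon\big)^{1/5}\Big)$$

rounds. A smoothness bound improves the order of the error exactly when $L_1/L_2\ll K^{1/3}+\Gamma$.

**Remark 3 (One Loss versus Two).** Take $\bar F=0$, $L_1=\infty$ and $\bar R=2R$. The two losses in Theorem 4 then share a global minimizer. Each can be minimized at rate $K^{-2}$, yet no algorithm minimizes their mean faster than $K^{-5/3}$ in the worst case.

**Remark 4 (Other Risk Measures).** With exact models, Theorems 3 and 4 use only the properties of CVaR listed in Section 3.2. They hold for any risk measure with these properties that is finite on the losses and their linearizations. This includes spectral risks such as upper extremiles.

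## 5 Examples

**Equality in (6).** The function $f(\xi,y)=g\xi+\Psi(g,|y|)$ on $\mathbb R^2$ is convex and has gradient norm $g+L|y|$, so it belongs to $\mathcal S(L)$. At the origin, with $h=(0,r)$, inequality (6) is an equality for all $g$ and $r$. For $g>0$ we have $|\partial_yf|\sim\sqrt{2gL|y|}$ as $y\to0$, so the Hölder exponent $1/2$ is also sharp.

**Cancellation between Two Losses.** Let $\psi(y)=\int_0^{|y|}\min\{\sqrt b,1\}\,\mathrm db$, and consider the convex, nonnegative losses

$$\ell_\pm(\xi,y)=\log\big(1+e^{\pm\xi+\psi(y)}\big).$$

Their gradient norms are $\sigma(\pm\xi+\psi(y))\sqrt{1+\min\{|y|,1\}}$, where $\sigma$ is the logistic function. Both factors are bounded and Lipschitz, so (1) holds. On the line $\xi=0$ the two $\xi$-derivatives cancel. The mean loss has gradient norm asymptotic to $\frac12\sqrt{|y|}$ there, so it violates (1) for every $L_2$. Theorem 4 exploits the same cancellation in high dimension.

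## 6 Discussion, Limitations, and Future Directions

A Lipschitz gradient norm can replace smoothness for one unconstrained loss and in the loss-guided subgradient bound. For accelerated risk minimization it acts as a smoothness constant of $L_2(K^{1/3}+\Gamma)$, and no algorithm can extract more from it.

These results are worst-case and dimension-free, and we report no experiments. For quadratic losses the best constants $L_1$ and $L_2$ coincide, so nothing changes there. We count rounds of gradient evaluation. We do not count the cost of the subproblem in Algorithm 1, and we do not claim that the batch size in Theorem 3 is optimal. The joint trade-off between rounds and generated samples remains open.

## A Technical Results

### A.1 Proof of Theorem 1

If $g=0$, then (a) and (b) are trivial and (6) follows from (2). In proving these three statements we therefore assume $g>0$.

By Peano's theorem, the equation

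$$\gamma'=-\nabla f(\gamma)/s(\gamma),\qquad\gamma(0)=\theta,$$

has a solution in the open set $\{s>0\}$ on a maximal interval $[0,\tau^*)$. It has unit speed, and $\frac{\mathrm d}{\mathrm d\tau}f(\gamma)=-s(\gamma)$. If $\tau^*<\infty$, then $\gamma$ converges to a point where $s=0$. Since $s(\gamma(\tau))\ge g-L\tau$, we have $\tau^*\ge g/L$.

**Part (a).** Nonnegativity gives $f(\theta)\ge\int_0^{g/L}(g-L\tau)\,\mathrm d\tau=g^2/(2L)$.

**Part (b).** Replacing $f$ by $h\mapsto(L/g^2)f(\theta+gh/L)$, we may assume $\theta=0$ and $g=L=1$. Put $e=\nabla f(0)$. For $\tau<1$ and any $h$, integrating along the translated curve $\gamma+h$ gives

$$f(h)-f(\gamma(\tau)+h)\le\int_0^\tau s(\gamma(t)+h)\,\mathrm dt\le f(0)-f(\gamma(\tau))+\tau\|h\|.$$

Letting $h\to0$ in every direction shows that $\|\nabla f(\gamma(\tau))-e\|\le\tau$.

Every nonzero vector $v$ satisfies

$$\|v-e\|^2=(\|v\|-1)^2+\|v\|\,\big\|v/\|v\|-e\big\|^2.$$

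Taking $v=\nabla f(\gamma(\tau))$, whose norm is at least $1-\tau$, gives $\|\gamma'(\tau)+e\|\le\tau/\sqrt{1-\tau}$. Hence

$$\|\gamma(\tfrac12)+\tfrac12e\|\le\int_0^{1/2}\frac{\tau\,\mathrm d\tau}{\sqrt{1-\tau}}=\frac43-\frac{5\sqrt2}6<\frac16 .$$

Let $s_1=s(\gamma(\frac12))$. By (2), $f(-\frac12e)\le f(\gamma(\frac12))+\frac{s_1}6+\frac1{72}$. Splitting the curve at $\tau=\frac13$ gives

$$f(0)-f(\gamma(\tfrac12))\ge\int_0^{1/3}(1-t)\,\mathrm dt+\int_0^{1/6}(s_1-t)\,\mathrm dt=\frac5{18}+\frac{s_1}6-\frac1{72}.$$

Together these yield $f(0)-f(-\frac12e)\ge\frac5{18}-\frac1{36}=\frac14$.

**Part (c).** The curve $\gamma$ is a time change of a gradient flow $\dot\vartheta=-\nabla f(\vartheta)$. By convexity, $\|\vartheta(t+t')-\vartheta(t)\|$ is nonincreasing in $t$ for each $t'>0$. The speed of the flow is therefore nonincreasing, so $s(\gamma)\le g$.

Write $h=re$ with $\|e\|=1$. Define $b$ on $[0,\tau_1]$ by

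$$g+Lb(\tau)=g\cosh\big(L(\tau_1-\tau)/g\big),$$

where $\tau_1$ is chosen so that $b(0)=r$. Then $b(\tau_1)=0$, and $\kappa=-b'\ge0$ satisfies $g\sqrt{1+\kappa^2}=g+Lb$.

Let $W=f(\gamma+be)+f(\gamma-be)-2f(\gamma)$. Writing $s=s(\gamma)$, we have

$$\begin{aligned}-W'&\le(s+Lb)\big(\|\gamma'-\kappa e\|+\|\gamma'+\kappa e\|\big)-2s\\&\le2(s+Lb)\sqrt{1+\kappa^2}-2s\\&\le2(g+Lb)\sqrt{1+\kappa^2}-2g=2g\kappa^2 .\end{aligned}$$

The second step uses the parallelogram law, and the third uses $s\le g$. Also $\frac{\mathrm d}{\mathrm d\tau}\Psi(g,b)=-g\kappa^2$. Thus $W-2\Psi(g,b)$ is nondecreasing on $[0,\min\{\tau_1,\tau^*\})$.

If $\tau_1\le\tau^*$, its limit at the right endpoint is zero. Otherwise $\gamma$ ends at a critical point, where (2) gives $W\le Lb^2\le2\Psi(g,b)$. In both cases $W(0)\le2\Psi(g,r)$, which is (6).

Let $D(\theta',\theta)=f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle\ge0$. The left side of (6) equals $D(\theta+h,\theta)+D(\theta-h,\theta)$, so

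$$D(\theta',\theta)\le2\Psi\big(s(\theta),\|\theta'-\theta\|\big). \tag{7}$$

For any $h'$ with $\|h'\|=r$, convexity and (7) give

$$\begin{aligned}\langle\nabla f(\theta+h)-\nabla f(\theta),h'\rangle&\le D(\theta+h+h',\theta)-D(\theta+h,\theta)\\&\le2\Psi(g,2r)\le8r\sqrt{Lr(g+Lr)}.\end{aligned}$$

This proves the gradient bound.

**Part (d).** Let $r=\|\theta-z\|$, so that $s(z)\le g+Lr$. For $b\le r$,

$$(s(z)+Lb)^2-s(z)^2\le(2gL+3L^2r)\,b.$$

By (7) and (a),

$$D(\theta,z)\le\tfrac43r^{3/2}\big(\sqrt{2gL}+L\sqrt{3r}\big)\le\tfrac43\,2^{3/4}f(\theta)^{1/4}(Lr^2)^{3/4}+\tfrac4{\sqrt3}Lr^2 .$$

Since $\frac43<\sqrt2$, the first term on the right is at most

$$\big(4\eta f(\theta)\big)^{1/4}\big(2\eta^{-1/3}Lr^2\big)^{3/4}\le\eta f(\theta)+\tfrac32\eta^{-1/3}Lr^2,$$

by the weighted AM–GM inequality. The claim follows from $\frac32+\frac4{\sqrt3}<4$ and $\eta\le1$. ∎

### A.2 Proof of Theorem 2

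The method is as follows. Let $A_0=0$ and $v_0=\theta_0$. Define $a_k>0$ by $2La_k^2=A_k=A_{k-1}+a_k$, and set

$$z_k=\frac{A_{k-1}\theta_{k-1}+a_kv_{k-1}}{A_k},\qquad\theta_k=z_k-\frac{\nabla f(z_k)}{2L},\qquad v_k=v_{k-1}-a_k\nabla f(z_k).$$

Let $\theta^*$ be the given minimizer. Theorem 1(b) and convexity give

$$\begin{aligned}A_kf(\theta_k)&\le A_kf(z_k)-\tfrac12a_k^2\|\nabla f(z_k)\|^2\\&\le A_{k-1}f(\theta_{k-1})+a_kf(\theta^*)+a_k\langle\nabla f(z_k),v_{k-1}-\theta^*\rangle-\tfrac12a_k^2\|\nabla f(z_k)\|^2 .\end{aligned}$$

The last two terms equal $\frac12\|v_{k-1}-\theta^*\|^2-\frac12\|v_k-\theta^*\|^2$. Hence

$$A_k\big(f(\theta_k)-f(\theta^*)\big)+\tfrac12\|v_k-\theta^*\|^2\le\tfrac12R^2.$$

We have $A_1=1/(2L)$ and $\sqrt{A_k}-\sqrt{A_{k-1}}\ge1/\sqrt{8L}$. Thus $A_K\ge(K+1)^2/(8L)$, which gives the rate.

Finally, $\theta_k=(A_{k-1}\theta_{k-1}+a_kv_k)/A_k$. All iterates are therefore convex combinations of the $v_j$, and each $v_j$ is within $R$ of $\theta^*$. ∎

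### A.3 Proof of Theorem 3

If $\eta>0$, apply Theorem 1(d) to each loss and take the CVaR of both sides to obtain (3). If $(\eta,\Lambda)=(0,L_1)$, smoothness gives (3) in the same way.

**Recursion.** Let $A_k=k(k+1)/2$ and $\epsilon_k=\sup_\Theta|\hat m_k-m_{z_k}|$. We have $\theta_k-z_k=(k/A_k)(v_k-v_{k-1})$ and $k^2/A_k\le2$. Using (3), the convexity of $m_{z_k}$, and $m_{z_k}\le F$,

$$(1-\eta)A_kF(\theta_k)\le A_{k-1}F(\theta_{k-1})+k\,m_{z_k}(v_k)+\Lambda\|v_k-v_{k-1}\|^2 .$$

The subproblem defining $v_k$ is $2\Lambda$-strongly convex. Comparing with $\theta^*$ bounds the last two terms by

$$kF^*+\Lambda\|\theta^*-v_{k-1}\|^2-\Lambda\|\theta^*-v_k\|^2+2k\epsilon_k.$$

Hence $E_k=A_k(F(\theta_k)-F^*)+\Lambda\|\theta^*-v_k\|^2$ satisfies

$$(1-\eta)E_k\le E_{k-1}+\eta A_kF^*+2k\epsilon_k.$$

Since $E_0\le\Lambda R^2$ and $(1-\eta)^K\ge\frac12$, unrolling the recursion gives

$$F(\theta_K)-F^*\le\frac{4\Lambda R^2}{K^2}+2\eta K\bar F+\frac4{A_K}\sum_{k=1}^Kk\epsilon_k. \tag{8}$$

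If $\eta=0$, the first two terms equal $4L_1R^2/K^2$. Otherwise $\eta^{-1/3}\le(2K)^{1/3}+\Gamma$ and $\eta K\bar F\le\Gamma L_2R^2/K^2$. The first two terms are then at most

$$\big(32(2K)^{1/3}+34\Gamma\big)\frac{L_2R^2}{K^2}\le\frac{41L_{\rm eff}R^2}{K^2}.$$

This proves the bound for exact models.

**Sampling Error.** By Theorem 1(a), gradients on $\Theta$ have norm at most $G=\sqrt{2L_2M}$. Thus $-2RG\le\ell_{z_k}(v;\mathbf x)\le M$ for $v\in\Theta$, and the infimum defining $m_{z_k}(v)$ may be restricted to $|\alpha|\le J$.

Condition on the earlier rounds, and let $\sigma_i$ be independent random signs. We apply symmetrization and then the contraction inequality for $t\mapsto t^+$ (Ledoux and Talagrand, 1991, Theorem 4.12). Each costs a factor of 2, so

$$(1-\beta)\,\mathbb E\epsilon_k\le4\,\mathbb E\sup_{v\in\Theta,\,|\alpha|\le J}\Big|\frac1B\sum_i\sigma_iw(\mathbf x_i)\Big(\ell_{z_k}(\theta_0;\mathbf x_i)+\langle\nabla\ell(z_k;\mathbf x_i),v-\theta_0\rangle-\alpha\Big)\Big| .$$

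Bounding each of the three sums by its second moment shows that the right side is at most

$$4(J+RG+J)\sqrt{\mathbb E_q[w^2]/B}\le12J\sqrt{\mathbb E_q[w^2]/B}.$$

Substituting in (8) completes the proof. ∎

### A.4 Proof of Theorem 4

The first lemma lifts a poorly smooth function to one whose gradient norm has a small Lipschitz constant.

Let $\Pi$ be the projection onto the cone $\{(a_1,a_2):0\le a_2\le a_1\}$, and let $\Phi=\frac12\|\Pi(\cdot)\|^2$. This is half the squared distance to the polar cone. It is therefore convex and $1$-smooth, with gradient $(\Phi_1,\Phi_2)=\Pi$. For $t\ge0$,

$$\Phi(\xi,t)=\begin{cases}\frac12(\xi^2+t^2),&\xi\ge t,\\ \frac14(\xi+t)^2,&|\xi|\le t,\\0,&\xi\le-t,\end{cases}\qquad\text{and}\qquad0\le\Phi_2\le\min\{\Phi_1,t\}. \tag{9}$$

**Lemma 1 (Lifting).** *Let $\psi:\mathbb R^{d-1}\to[0,\infty)$ be convex and $\omega$-Lipschitz with $\omega\le1$, and let $\psi^2/2$ be $\nu$-smooth. Then $f(\xi,y)=\Phi(\xi,\psi(y))$ is convex, nonnegative, $(1+\nu)$-smooth, and in $\mathcal S(1+\omega\nu)$.*

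*Proof.* Convexity holds because $\Phi$ is convex and nondecreasing in its second argument.

Suppose first that $\psi$ is positive and $C^\infty$. Since $\nabla^2(\psi^2/2)=\psi\nabla^2\psi+\nabla\psi\nabla\psi^\top$, we have $0\preceq\psi\nabla^2\psi\preceq\nu I$. The gradient $\nabla f=(\Phi_1,\Phi_2\nabla\psi)$ is locally Lipschitz. Off the null set $\{|\xi|=\psi(y)\}$,

$$\nabla^2f=P^\top(\nabla^2\Phi)P+\mathrm{diag}(0,\Phi_2\nabla^2\psi),\qquad P=\mathrm{diag}(1,\nabla\psi^\top).$$

The first matrix has norm at most $1$. The second has norm at most $\nu$, because $\Phi_2\le\psi$. Moreover, the second acts only on the $y$-component of a vector, and the $y$-component of $\nabla f$ has norm at most $\omega\Phi_2\le\omega\Phi_1\le\omega\|\nabla f\|$. Thus, almost everywhere,

$$\|\nabla^2f\|\le1+\nu,\qquad\|\nabla^2f\,\nabla f\|\le(1+\omega\nu)\|\nabla f\|.$$

The locally Lipschitz function $\|\nabla f\|$ has gradient $\nabla^2f\,\nabla f/\|\nabla f\|$ almost everywhere off its zero set, and gradient zero almost everywhere on that set. Both Lipschitz bounds follow.

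In general, let $\psi_\epsilon(y)=(\mathbb E\,\psi(y+\epsilon Z)^2+\epsilon^2)^{1/2}$, where $Z$ has a smooth, compactly supported density. This function is positive and $C^\infty$, and $\psi_\epsilon^2/2$ is $\nu$-smooth. By Minkowski's inequality it is convex and $\omega$-Lipschitz. The corresponding functions $f_\epsilon$ converge pointwise to $f$ and have uniformly Lipschitz gradients. Their gradients therefore converge to $\nabla f$, and both bounds pass to the limit. ∎

The second lemma provides a soft maximum whose smoothing scale is proportional to its value. For $\mu>0$ and $c\in\mathbb R^n$, let

$$N(c)=\max\big\{\langle\pi,c\rangle:\ \pi\ge0,\ \|\pi\|_1^2+\mu\|\pi\|^2\le1\big\},\qquad H=N^2/2 .$$

Define $N^{(k)}$ and $H^{(k)}$ in the same way with $\pi$ supported on the first $k$ coordinates.

**Lemma 2 (Soft Maximum).** *The function $N$ is convex, nonnegative and $1$-Lipschitz, and $H$ is $(1/\mu)$-smooth. Moreover,*

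$$(1+\mu)^{-1/2}\max_ic_i^+\le N(c)\le\max_ic_i^+.$$

*If $c_j\le c_k/(1+\mu)$ for all $j>k$, then $H$ and $H^{(k)}$ have the same value and gradient at $c$.*

*Proof.* The feasible set is contained in $\{\pi\ge0:\|\pi\|_1\le1\}$. It contains $0$ and each coordinate vector divided by $\sqrt{1+\mu}$. This proves the statements about $N$.

By homogeneity,

$$H(c)=\max_{\pi\ge0}\Big\{\langle\pi,c\rangle-\tfrac12\|\pi\|_1^2-\tfrac\mu2\|\pi\|^2\Big\}.$$

So $H$ is the conjugate of a $\mu$-strongly convex function. It is $(1/\mu)$-smooth, and its gradient is the maximizer $\pi$.

The optimality conditions read $\mu\pi_i=(c_i-\|\pi\|_1)^+$. They give $c_k\le(1+\mu)\|\pi\|_1$. Under the hypothesis, $c_j\le\|\pi\|_1$ and hence $\pi_j=0$ for all $j>k$. The two maximizers therefore coincide. ∎

**The Instance.** Take $\theta_0=0$ and write $\theta=(\xi,y)\in\mathbb R\times\mathbb R^{d-1}$. Set

$$n=K+1,\qquad\rho=\frac R{\sqrt n},\qquad\delta=\frac\rho{4n},\qquad\omega=\frac1{2\max\{n^{1/3},\Gamma\}},$$

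$$\mu=\omega^3,\qquad b=\frac\delta{2\mu}=\frac\rho{8n\omega^3},\qquad\lambda=\min\{L_2,\omega L_1\}.$$

Then $b\ge\rho$ and $\lambda/\omega\ge L_{\rm eff}$. For orthonormal vectors $u_1,\dots,u_n\in\mathbb R^{d-1}$, let

$$c_i(y)=b-i\delta+\langle u_i,y\rangle,\qquad\psi(y)=\omega N(c(y)).$$

Let $p$ be uniform on $\{-1,1\}$, and define

$$\ell(\theta;\pm1)=\tfrac\lambda2\,\Phi(\pm\xi,\psi(y)).$$

**Assumption 1 Holds.** By Lemma 2, we may apply Lemma 1 with $\nu=\omega^2/\mu=1/\omega$. Each loss is convex and nonnegative and lies in $\mathcal S(\lambda)\subseteq\mathcal S(L_2)$. Its smoothness constant is at most $\frac\lambda2(1+\frac1\omega)\le\lambda/\omega\le L_1$.

CVaR is at least the mean, and the two losses agree at $\xi=0$. Convexity in $\xi$ and (9) therefore give

$$F(\xi,y)\ge F(0,y)=\tfrac18\lambda\omega^2N(c(y))^2. \tag{10}$$

The point $y^*=-\rho\sum_iu_i$ has norm $R$ and satisfies $N(c(y^*))\le b-\rho$. Hence

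$$F^*\le\tfrac18\lambda\omega^2(b-\rho)^2. \tag{11}$$

If $\Gamma\le n^{1/3}$, then $b=\rho$ and $F^*=0$. Otherwise $\omega=1/(2\Gamma)$, and

$$F^*\le\frac{\lambda\omega^2b^2}8=\frac{\lambda R^2}{512n^3\omega^4}\le\frac{L_2R^2\Gamma^4}{32n^3}\le\bar F .$$

**Each Round Reveals One Direction.** Suppose that a query satisfies

$$|\langle u_j,y\rangle|\le\delta/4\quad\text{for all }j\ge k. \tag{12}$$

Then $0<c_k\le b$, and for $j>k$,

$$c_j\le c_k-\delta/2=c_k-\mu b\le c_k/(1+\mu).$$

The values and gradients of both losses are determined by $\xi$, $\psi(y)^2$ and $\nabla(\psi^2)(y)$. This includes the case $\psi(y)=0$, where $y$ minimizes each loss for fixed $\xi$ and the $y$-gradient vanishes. By Lemma 2, the response is the same as for the instance with $N^{(k)}$ in place of $N$. That instance depends only on $u_1,\dots,u_k$.

**The Last Direction Stays Hidden.** Draw $u_1,\dots,u_n$ as a uniformly random orthonormal frame, and fix the algorithm's random seed. Consider a simulated run in which query $k$ is answered using $N^{(k)}$. Regard the output as query number $n$.

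In this run, the $k$th query $(\xi_k,y_k)$ depends only on $u_1,\dots,u_{k-1}$. Given these vectors, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. The standard spherical cap bound gives

$$\mathbb P\big(|\langle u_j,y_k\rangle|>\delta/4\big)\le2\exp\Big(-\frac{(d-n)(\delta/4)^2}{2\bar R^2}\Big)=2\exp\Big(-\frac{(d-n)R^2}{512n^3\bar R^2}\Big).$$

Take $d\ge n+512n^3(\bar R/R)^2\log(20n^2)$. By a union bound over at most $n^2$ pairs, with probability at least $9/10$ the $k$th query satisfies (12) for every $k\le n$.

On this event the real and simulated runs coincide, by induction on $k$. In particular, the output $\hat\theta=(\hat\xi,\hat y)$ satisfies $|\langle u_n,\hat y\rangle|\le\delta/4$. By averaging, there is a fixed frame for which this inequality holds with probability at least $9/10$ over the seed.

**The Excess Risk.** For such an output, $b-(n+\frac14)\delta\le c_n(\hat y)\le b$. Lemma 2 gives

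$$N(c(\hat y))\ge(1-\tfrac\mu2)\,c_n(\hat y)\ge b-(n+\tfrac12)\delta\ge b-\tfrac\rho2 .$$

Combining (10), (11), $b\ge\rho$ and $n\le2K$,

$$F(\hat\theta)-F^*\ge\frac{\lambda\omega^2}8\Big[\big(b-\tfrac\rho2\big)^2-(b-\rho)^2\Big]\ge\frac{\lambda\omega^2\rho b}{32}=\frac{\lambda R^2}{256\,\omega n^2}\ge\frac{L_{\rm eff}R^2}{1024K^2}.\qquad∎$$
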